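# The Limit Laws of Averaged SGD with Vanishing Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient errors with mean square of order $1/t$ can change the limit law of averaged stochastic gradient descent (SGD). We determine which laws can occur, for smooth strongly convex objectives and i.i.d. additive noise with nonsingular covariance. After standardizing by that covariance, the limits produced by adapted, possibly randomized errors are exactly a ball in relative Fisher information around the Gaussian. The radius is the error budget. We then consider errors made by an arbitrary online estimator, with MSE $O(1/t)$, of a regular parameter from an independent data stream. If limits exist, then at almost every parameter the limit is the efficient Gaussian convolved with a residual. The relative Fisher information of this residual is at most the estimator's excess single-step risk. For Gaussian location data, every such residual occurs. In the scalar Gaussian model, deterministic linear weights are therefore suboptimal for confidence intervals centered at the average, at every level and every positive excess risk. Any positive excess risk allows a bounded residual, so the efficient interval length is recovered to first order as the level tends to one.

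## 1 Introduction

Take the scalar problem

$$F(\theta)=\tfrac12\theta^2+\log\cosh\theta+m\theta,\qquad X_t\sim N(m,1),$$

and run SGD with an online estimate $\hat m_t$ in place of $m$. Up to the sign of $m$, this is the opening example of the note [1]. Write $Z_T=\sqrt T\,F''(\theta^*)(\theta^*-\bar\theta_T)$ for the normalized error of the Polyak–Ruppert (PR) average.

The note shows that $Z_T$ tends to $N(0,1)$ with fresh observations and to $N(0,2)$ with the running mean. Recursions with gain $c/t$, $c>1$, give the centered Gaussians in between. The note attains $N(0,1)$ with vanishing errors, using an estimator whose MSE decays more slowly than $1/t$.

All these estimators have deterministic linear weights. Suppose we know only that the MSE is at most $(1+\kappa+o(1))/t$. Which laws can be the limit of $Z_T$?

For translation-equivariant, possibly randomized estimators, the answer is exactly the set of laws $N(0,1)*\pi$ where $\pi$ has a density $\rho$ with

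$$\frac14\int\Big(\frac{\rho'(x)}{\rho(x)}+x\Big)^2\rho(x)\,dx\le\kappa. \tag{1.1}$$

Without equivariance, the same restriction holds for almost every $m$. The residual $\pi$ can never have an atom, so the efficient limit is out of reach. However, for every $\kappa>0$ the residual can be compactly supported, or it can be heavy-tailed. A covariance formula describes neither possibility.

The mechanism appears in logarithmic time. There, a normalized sum behaves like an Ornstein–Uhlenbeck process, and an error of size $t^{-1/2}$ acts as a drift of order one. The left side of (1.1) is the least mean-square drift that holds this process in the law $\pi$.

## 2 Related work

The averaging principle is due to Ruppert [2] and Polyak and Juditsky [3]. The closest work is [1]. It proves Gaussian limits for weighted historical errors, and a covariance lower bound among normalized deterministic linear estimators. We use its model and its linearization.

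Mokkadem and Pelletier [4] obtain Gaussian limits for coupled recursions. Shi et al. [5] analyze a particular online plug-in procedure in which each observation enters many later gradients. Yu et al. [6] bound the error of SGD with estimated nuisances, and An and Huo [7] give conditions under which changing preconditioners preserve the classical limit. Non-Gaussian PR limits also arise from noise of infinite variance [8], a different mechanism from ours. To our knowledge, the set of attainable limits under an error budget has not been characterized.

Our tools have classical sources.

- The functional in (1.1) is, up to a constant, the Donsker–Varadhan rate function of the Ornstein–Uhlenbeck process [9]. It also governs large deviations in the almost sure central limit theorem [10].
- Its relation to the drift of a stationary diffusion is known from stochastic control [11] and from regularity theory for invariant measures [12]. Lemma A.2 is a version of that relation.
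- The convolution theorem is Hájek's [13]. We adapt the proof of its almost-everywhere form in [14, Chapter 8] to logarithmic averages.
- Our construction uses a noncanonical representation of Brownian motion that goes back to Lévy; see [15].
- Minimizing Fisher information on an interval is familiar from bounded-mean estimation [16].

Chen and Epstein [17] study a related question: central limit theorems for triangular arrays whose conditional means range over a fixed interval.

### 2.1 Contributions

1. **All limit laws under an error budget.** Theorem 1 gives a necessary and sufficient condition, in every dimension, for a law to be a PR limit under adapted errors with mean square $O(1/t)$. Errors are measured in the metric of the noise covariance.
2. **A convolution theorem with a constrained residual.** Hájek's theorem allows any residual, including zero. Theorem 2 shows that the single-step risk of an online estimator constrains the downstream residual. For Gaussian location data, there is no further constraint.
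3. **The cost of deterministic linear weights.** For scalar Gaussian data, Proposition 3 shows that they never give the shortest centered intervals at a positive excess risk. Proposition 4 shows that random weights attain the efficient limit while agreeing with the running mean with probability tending to one.

## 3 Main results

**Assumption 1 (Objective and noise).**

- (a) $F:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with Lipschitz Hessian. Its minimizer is $\theta^*$, and $H=\nabla^2F(\theta^*)$.
- (b) The vectors $\xi_t$ are i.i.d. and centered, with finite covariance $S$. They are adapted to a filtration $(\mathcal F_t)$, and $\xi_{t+1}$ is independent of $\mathcal F_t$.

As in [1], the iteration is

$$\theta_{t+1}=\theta_t-\eta_t\,[\nabla F(\theta_t)+\xi_{t+1}+b_t],\qquad \eta_t=Dt^{-\alpha}, \tag{3.1}$$

with $D>0$ and $1/2<\alpha<1$. The error $b_t$ is $\mathcal F_t$-measurable. The initial point is $\mathcal F_1$-measurable and square integrable, and $\mathcal F_1$ may contain an independent random seed. Put

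$$\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t,\qquad Z_T=\sqrt T\,H(\theta^*-\bar\theta_T).$$

Let $\gamma=N(0,I_p)$. Let $W^{1,2}(\gamma)$ be the space of functions in $L^2(\gamma)$ whose weak gradient lies in $L^2(\gamma)$. For a probability measure $\pi$, define

$$J(\pi)=\int\|\nabla g\|^2\,d\gamma\quad\text{if }\pi=g^2\gamma\text{ with }0\le g\in W^{1,2}(\gamma), \tag{3.2}$$

and $J(\pi)=\infty$ otherwise. For a smooth positive density, $J(\pi)=\frac14\int\|\nabla\log(d\pi/d\gamma)\|^2d\pi$. We use this normalization of relative Fisher information throughout.

Finally, $\tau_n$ denotes an independent random index with $\mathbb P(\tau_n=t)\propto1/t$ on $\{1,\dots,n\}$. Evaluating at $\tau_n$ takes a logarithmic average.

**Theorem 1 (Limit laws under adapted errors).** *Let Assumption 1 hold with $S\succ0$.*

*(i) Suppose $\sup_t t\,\mathbb E\|b_t\|^2<\infty$. If $S^{-1/2}Z_T\Rightarrow\pi$, then*

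$$\boxed{J(\pi)\le\limsup_{t\to\infty}\,t\,\mathbb E\|S^{-1/2}b_t\|^2.} \tag{3.3}$$

*Even without convergence, the laws of $S^{-1/2}Z_{\tau_n}$ are tight, and all their limit points satisfy (3.3).*

*(ii) For every $\pi$ with $J(\pi)<\infty$, there are adapted errors, using an independent seed, such that*

$$t\,\mathbb E\|S^{-1/2}b_t\|^2\to J(\pi),\qquad S^{-1/2}Z_T\Rightarrow\pi.$$

Thus a budget $\kappa$ on the right of (3.3) allows exactly the ball $\{J\le\kappa\}$. Every limit has a density. The Gaussian Poincaré inequality also gives

$$d_{\rm TV}(\pi,\gamma)^2\le1-\Big(\int g\,d\gamma\Big)^2\le\kappa,$$

so the limiting coverage of a classical confidence region changes by at most $\sqrt\kappa$, in every dimension.

No positive budget guarantees light tails. For $p=1$, Student's law with three degrees of freedom has finite $J$. Since $J$ is convex, mixing a small enough amount of it into $\gamma$ gives a limit within any positive budget that has no third moment.

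We next consider errors made by an estimator that does not know the parameter.

**Assumption 2 (Online plug-in).**

- (a) The observations $X_t$ are i.i.d. from $P_m$, where $m$ ranges over an open set $\mathcal M\subset\mathbb R^p$. Assumption 1 holds for each $m$, with $F$ allowed to depend on $m$.
- (b) The error is $b_t=\hat m_t-m$, where $\hat m_t$ is any measurable function of $X_1,\dots,X_t$ and a seed. The seed, $\theta_1$, $(X_t)$ and $(\xi_t)$ are independent.

The basic case is $F(\theta)=f(\theta)+m^\top\theta$. Here $S$ may be singular or zero. Write $\bar X_t$ for the running mean and $\bar m_T=T^{-1}\sum_{t\le T}\hat m_t$.

An estimator is *equivariant* if translating the observations translates every $\hat m_t$ by the same vector. The average $\bar m_T$ is *regular at $m$* if $\sqrt T(\bar m_T-m-h/\sqrt T)$ has a limit law under $P_{m+h/\sqrt T}$ that does not depend on $h$.

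**Theorem 2 (Convolution theorem with a constrained residual).** *Let Assumption 2 hold.*

*(i) Suppose $(P_m)$ is differentiable in quadratic mean, with nonsingular Fisher information $Q_m^{-1}$. Suppose that, for every $m$, $\sup_t t\,\mathbb E_m\|b_t\|^2<\infty$ and $Z_T$ converges in law. Define the excess single-step risk*

$$\kappa(m)=\limsup_{t\to\infty}\,t\,\mathbb E_m\|Q_m^{-1/2}b_t\|^2-p.$$

*Then, for Lebesgue-almost every $m$, there is a law $\pi_m$ such that*

$$\boxed{Z_T\Rightarrow G+Q_m^{1/2}R,\qquad J(\pi_m)\le\kappa(m),} \tag{3.4}$$

*where $G\sim N(0,S+Q_m)$ and $R\sim\pi_m$ are independent. The conclusion also holds at every $m$ where $\bar m_T$ is regular.*

*(ii) Let $X_t=m+Q^{1/2}\varepsilon_t$, where $Q\succ0$ and $\varepsilon_t$ has a given centered law with covariance $I_p$. For every $\pi$ with $J(\pi)<\infty$, there is a randomized equivariant estimator with*

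$$t\,\mathbb E\|Q^{-1/2}b_t\|^2\to p+J(\pi),\qquad Z_T\Rightarrow G+Q^{1/2}R,$$

*where $G\sim N(0,S+Q)$ and $R\sim\pi$ are independent. The estimator does not depend on $F$, $S$, the step sizes or a horizon.*

For $P_m=N(m,Q)$ we have $Q_m=Q$, so the two parts match. The residuals of equivariant estimators with excess risk at most $\kappa$ are then exactly $\{J\le\kappa\}$.

Part (i) assumes neither unbiasedness nor a limit law for the individual estimates $\hat m_t$. Wherever (3.4) holds, $\kappa(m)=0$ forces the limit $N(0,S+2Q_m)$. The efficient limit $N(0,S+Q_m)$ is impossible there, because a point mass has $J=\infty$.

### 3.1 Examples

Let $p=1$ and $P_m=N(m,Q)$. Direct calculation gives

$$J(N(0,s^2))=\tfrac14\,(s^{-1}-s)^2. \tag{3.5}$$

**Example 1: Gaussian residuals.** For $c>1/2$, let $\hat m_1=X_1$ and $\hat m_t=\hat m_{t-1}+\frac ct(X_t-\hat m_{t-1})$. By [1, Example 2],

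$$\frac tQ\,\mathbb Eb_t^2\to\frac{c^2}{2c-1},\qquad Z_T\Rightarrow N\Big(0,\,S+\frac{2c}{2c-1}Q\Big).$$

Our initialization changes $b_t$ only by $O(t^{-c})$ in $L^2$, which affects neither limit. The residual is $N(0,1/(2c-1))$. Its value of $J$ is $(c-1)^2/(2c-1)$, which is exactly the excess risk. These recursions therefore attain equality in (3.4).

**Example 2: Bounded residuals.** By Rayleigh's principle, the minimum of $J$ over laws on $[-r,r]$ is the first eigenvalue $\lambda(r)$ of

$$-g''+xg'=\lambda g,\qquad g(\pm r)=0.$$

This eigenvalue decreases continuously and strictly from $\infty$ to $0$ as $r$ grows. For $\kappa>0$, define $r_\kappa$ by

$$\lambda(r_\kappa)=\kappa. \tag{3.6}$$

Theorem 2 gives an estimator with excess risk $\kappa$ and $|R|\le r_\kappa$, and shows that no smaller radius is possible. For instance, $r_2=1$, with residual density proportional to $(1-x^2)_+^2e^{-x^2/2}$.

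## 4 Interval lower bound and attainability

Keep $p=1$ and $P_m=N(m,Q)$. For $0<\delta<1$, put $\sigma^2=S+Q$ and $z_\delta=\Phi^{-1}(1-\delta/2)$. Let $w_\delta(\pi)$ be the $(1-\delta)$-quantile of $|G+\sqrt QR|$ when $R\sim\pi$. The interval

$$\bar\theta_T\pm\frac{w_\delta(\pi)}{H\sqrt T}$$

then has limiting coverage $1-\delta$. The efficient limit would give the half-width $\sigma z_\delta$.

By Theorem 2, the best half-width among equivariant estimators with a PR limit and excess risk at most $\kappa$ is

$$w^*_\delta(\kappa)=\inf\{w_\delta(\pi):J(\pi)\le\kappa\}.$$

Without equivariance, this remains a lower bound at almost every $m$. Let $w^{\rm lin}_\delta(\kappa)$ be the corresponding infimum over the class of [1]. That class consists of estimators $\hat m_t=\sum_{s\le t}w_{t,s}X_s$ with deterministic weights summing to one.

**Proposition 3 (Deterministic linear weights are suboptimal).** *In this scalar Gaussian model, fix $\kappa>0$ and put $s_\kappa=\sqrt{1+\kappa}-\sqrt\kappa$. For every $\delta\in(0,1)$,*

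$$w^*_\delta(\kappa)<w^{\rm lin}_\delta(\kappa)=z_\delta\sqrt{\sigma^2+Qs_\kappa^2}. \tag{4.1}$$

*As $\delta\downarrow0$,*

$$\boxed{w^*_\delta(\kappa)=\sigma z_\delta+\sqrt Q\,r_\kappa+o(1).} \tag{4.2}$$

*A single estimator has half-width at most $\sigma z_\delta+\sqrt Q\,r_\kappa$ for all $\delta$.*

At high confidence, deterministic linear weights lose a fixed factor in interval length. The optimal loss is only an additive constant, however small $\kappa>0$ is.

The last result asks how much the obstruction to efficiency depends on using mean squared error. It survives under the first absolute moment and disappears under every lower moment.

**Proposition 4 (The first moment is the threshold).** *Let Assumption 2 hold with $P_m=N(m,Q)$, $Q\succ0$, in any dimension.*

*(i) Let $I_1=I_2=0$, and let $I_t$, $t\ge3$, be independent Bernoulli variables of mean $1/\log t$ drawn from the seed. Set $\hat m_t=\bar X_t$ when $I_t=0$, and otherwise set*

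$$\hat m_t=\bar X_t-\frac{\log t\,\log\log t}{t}\sum_{s<t}(\hat m_s-X_s). \tag{4.3}$$

*Then $Z_T\Rightarrow N(0,S+Q)$ and $\mathbb P(\hat m_t\ne\bar X_t)\to0$. Moreover, $\mathbb E\|\sqrt t(\hat m_t-\bar X_t)\|^q\to0$ for every $0<q<1$.*

*(ii) Suppose an equivariant estimator has $\mathbb E\|b_t\|^2\le Ct^{-\beta}$ for some $\beta>\max\{1/2,2\alpha-1\}$, and $Z_T\Rightarrow N(0,S+Q)$. Then $\limsup_t\sqrt t\,\mathbb E\|b_t\|=\infty$.*

The estimator (4.3) is linear in the data, with random weights summing to one. It has the efficient limit law both at a single step and downstream.

## 5 Worked example

For the problem of Section 1 we have $S=0$ and $Q=1$. The results give the following comparison. The entries are exact consequences of the theory; no simulations were run.

| Estimator | Limit of $t\cdot$MSE | Residual | Half-width $w_\delta$ |
|---|---|---|---|
| Running mean | $1$ | $N(0,1)$ | $\sqrt2\,z_\delta$ |
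| Gain $3/(2t)$ | $9/8$ | $N(0,1/2)$ | $\sqrt{3/2}\,z_\delta$ |
| Example 2, $\kappa=1/8$ | $9/8$ | supported on $[-r_{1/8},r_{1/8}]$ | at most $z_\delta+r_{1/8}$ |
| Random gain (4.3) | unbounded | $0$ | $z_\delta$ |

The second row is optimal among deterministic linear estimators with its single-step risk. The power series of the eigenfunction gives $r_{1/8}\approx2.3$. Hence the bound in the third row improves on the second only at very small $\delta$, although (4.1) gives some improvement at every level.

All results concern the uniform PR average, with $T\to\infty$ taken first. The general construction comes with no rate of convergence.

## References

[1] *SGD with Vanishing Correlated Gradient Errors* (technique notes).

[2] D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical Report 781, Cornell University, 1988.

[3] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30:838–855, 1992.

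[4] A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.*, 16:1671–1702, 2006.

[5] E. Shi, J. Xie, L. Kong, and B. Jiang. Online augmented plug-in inference for multi-group fair prediction. arXiv:2610.29099, 2026.

[6] F. Yu, R. Mehta, A. Luedtke, and Z. Harchaoui. Stochastic gradients under nuisances. *NeurIPS*, 2025. arXiv:2508.20326.

[7] S. An and X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026.

[8] J. Blanchet, P. Glynn, and W. Yang. Statistical inference for stochastic gradient descent: Beyond finite variance. arXiv:2605.26000, 2026.

[9] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28, 1975.

[10] P. March and T. Seppäläinen. Large deviations from the almost everywhere central limit theorem. *J. Theoret. Probab.*, 10, 1997.

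[11] C. J. Holland. A new energy characterization of the smallest eigenvalue of the Schrödinger equation. *Comm. Pure Appl. Math.*, 30, 1977.

[12] V. I. Bogachev and M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.*, 133, 1995.

[13] J. Hájek. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, 14, 1970.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[15] T. Jeulin and M. Yor. Filtration des ponts browniens et équations différentielles stochastiques linéaires. *Séminaire de Probabilités XXIV*, 1990.

[16] P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9, 1981.

[17] Z. Chen and L. G. Epstein. A central limit theorem for sets of probability measures. *Stochastic Process. Appl.*, 152, 2022.

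## A Proofs

Throughout, $\mathcal L\varphi=\frac12\operatorname{tr}\nabla^2\varphi-\frac12x\cdot\nabla\varphi$, and $B_T=T^{-1/2}\sum_{t\le T}b_t$. The semigroup of $\mathcal L$ is

$$\mathcal P_s\varphi(x)=\mathbb E\varphi\big(e^{-s/2}x+\sqrt{1-e^{-s}}\,G_0\big),\qquad G_0\sim\gamma.$$

### A.1 Three lemmas

**Lemma A.1 (Linearization, from [1]).** *Under Assumption 1, suppose $\mathbb E\|b_t\|^2\le Ct^{-\beta}$ with $\beta>\max\{1/2,2\alpha-1\}$. Then*

$$Z_T=T^{-1/2}\sum_{t\le T}\xi_{t+1}+B_T+o_p(1).$$

*Proof.* We recall the argument to make clear that it needs no linear structure. Put $e_t=\theta_t-\theta^*$. For large $t$, we have $\|e_t-\eta_t\nabla F(\theta_t)\|^2\le(1-\mu\eta_t)\|e_t\|^2$. Conditioning on $\mathcal F_t$ and using Young's inequality gives

$$\mathbb E\|e_{t+1}\|^2\le(1-\mu\eta_t/2)\,\mathbb E\|e_t\|^2+C'(\eta_t^2+\eta_tt^{-\beta}).$$

By induction, $\mathbb E\|e_t\|^2=O(t^{-r})$ with $r=\min\{\alpha,\beta\}$. Summing (3.1) yields

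$$-H\sum_{t\le T}e_t=\sum_{t\le T}(\xi_{t+1}+b_t)+\sum_{t\le T}\frac{e_{t+1}-e_t}{\eta_t}+\sum_{t\le T}\big(\nabla F(\theta_t)-He_t\big).$$

Summation by parts bounds the middle sum by $O(T^{\alpha-r/2})$ in $L^2$. The Lipschitz Hessian bounds the last sum by $O(T^{1-r})$ in $L^1$. Both are $o(\sqrt T)$. $\square$

**Lemma A.2 (Dual bound).** *For $0\le\kappa<\infty$, the set $\{J\le\kappa\}$ is compact in total variation. It contains every law $\pi$ with finite second moment such that, for all Schwartz functions $\varphi$,*

$$\Big|\int\mathcal L\varphi\,d\pi\Big|\le\sqrt\kappa\,\|\nabla\varphi\|_{L^2(\pi)}. \tag{A.1}$$

*Proof.* The Hermite expansion shows that $W^{1,2}(\gamma)$ embeds compactly in $L^2(\gamma)$. Convergence of square-root densities in $L^2(\gamma)$ implies convergence in total variation. Weak lower semicontinuity of $\int\|\nabla g\|^2d\gamma$ then gives the first claim.

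For the second claim, take $Y\sim\pi$ independent of $G_0$, and let $\pi_s$ be the law of $Y_s=e^{-s/2}Y+\sqrt{1-e^{-s}}G_0$. For $s>0$, it has a smooth positive density $f$ with respect to $\gamma$. Differentiating the Gaussian kernel gives

$$\nabla\log f(Y_s)=Y_s-(1-e^{-s})^{-1/2}\,\mathbb E[G_0\mid Y_s]\in L^2.$$

If $\varphi\in C_c^\infty$, then $\mathcal P_s\varphi$ is Schwartz. Also $\mathcal L\mathcal P_s\varphi=\mathcal P_s\mathcal L\varphi$ and $\|\nabla\mathcal P_s\varphi\|^2\le\mathcal P_s\|\nabla\varphi\|^2$. Applying (A.1) to $\mathcal P_s\varphi$ and integrating by parts gives

$$\frac12\Big|\int\nabla\varphi\cdot\nabla\log f\,d\pi_s\Big|\le\sqrt\kappa\,\|\nabla\varphi\|_{L^2(\pi_s)}.$$

Take $\varphi(x)=\chi(x/n)\,k\arctan(k^{-1}\log f(x))$, where $\chi\in C_c^\infty$ equals one near zero. As $n\to\infty$ and then $k\to\infty$, we have $\nabla\varphi\to\nabla\log f$ in $L^2(\pi_s)$. Hence $J(\pi_s)\le\kappa$. Since $\pi_s\Rightarrow\pi$ as $s\downarrow0$, compactness gives $J(\pi)\le\kappa$. $\square$

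**Lemma A.3 (Balance in logarithmic time).** *Let $\zeta_t,c_t$ be adapted to a filtration $(\mathcal G_t)$. Suppose the $\zeta_t$ are i.i.d. and centered with covariance $I_p$, each independent of $\mathcal G_{t-1}$, and $\sup_t\mathbb E\|c_t\|^2<\infty$. Put*

$$Y_t=t^{-1/2}\sum_{s\le t}\big(\zeta_s+c_s/\sqrt s\big).$$

*Then $(Y_t)$ is bounded in $L^2$, and every Schwartz function $\varphi$ satisfies*

$$\mathbb E\big[\mathcal L\varphi(Y_{\tau_n})+c_{\tau_n}\cdot\nabla\varphi(Y_{\tau_n})\big]\to0. \tag{A.2}$$

*Proof.* Minkowski's inequality gives $\|Y_t\|_{L^2}\le\sqrt p+2\sup_s\|c_s\|_{L^2}$. The increment satisfies

$$d_t:=Y_t-Y_{t-1}=\frac{\zeta_t}{\sqrt t}+\frac{c_t-Y_{t-1}/2}{t}+O_{L^2}(t^{-2}).$$

Thus $\sqrt t\,d_t-\zeta_t\to0$ in $L^2$, and $(t\|d_t\|^2)$ is uniformly integrable. The second-order Taylor remainder for $\varphi$ is at most $C\|d_t\|^2\min\{1,\|d_t\|\}$, so its mean is $o(1/t)$. Independence of $\zeta_t$ and $Y_{t-1}$ now gives

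$$\mathbb E\varphi(Y_t)-\mathbb E\varphi(Y_{t-1})=\frac1t\,\mathbb E\big[\mathcal L\varphi(Y_{t-1})+c_t\cdot\nabla\varphi(Y_{t-1})\big]+o(1/t).$$

We may replace $Y_{t-1}$ by $Y_t$ on the right, because $\mathcal L\varphi$ and $\nabla\varphi$ are Lipschitz and $d_t\to0$ in $L^2$. Sum over $t\le n$ and divide by $\sum_{t\le n}1/t$. The left side telescopes and tends to zero. $\square$

### A.2 Proof of Theorem 1(i)

Apply Lemma A.3 with $\mathcal G_t=\mathcal F_{t+1}$, $\zeta_t=S^{-1/2}\xi_{t+1}$ and $c_t=\sqrt t\,S^{-1/2}b_t$. By Lemma A.1, $S^{-1/2}Z_t=Y_t+o_p(1)$.

Since $\tau_n\to\infty$ in probability, the laws of $S^{-1/2}Z_{\tau_n}$ are tight and have the same limit points as those of $Y_{\tau_n}$. Each limit point $\pi$ has finite second moment by Fatou's lemma.

Along a subsequence converging to $\pi$, (A.2) and Cauchy–Schwarz give (A.1) with $\kappa=\limsup_t\mathbb E\|c_t\|^2$. Lemma A.2 yields (3.3). An ordinary limit law is also the limit of the logarithmic averages, which completes the proof. $\square$

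### A.3 Proof of Theorem 2(i)

The sequence $B_T=\sqrt T(\bar m_T-m)$ is bounded in $L^2$ and independent of $(\xi_t)$. Lemma A.1 and division of characteristic functions show that it has a limit law $\nu_m$. The limit of $Z_T$ is $N(0,S)*\nu_m$.

**Regularity on logarithmic average.** For $u\in\mathbb R^p$, put

$$\psi_t(m,u)=\mathbb E_m\,e^{iu\cdot\sqrt t(\bar m_t-m)},$$

extended by zero outside $\mathcal M$. These functions are bounded, measurable in $m$, and converge pointwise to some $\psi(m,u)$. Dominated convergence and continuity of translation in $L^1$ give, for every compact $K$ and all $h,u$,

$$\int_K|\psi_t(m+h/\sqrt t,u)-\psi(m,u)|\,dm\to0.$$

The logarithmic averages of the integrand therefore also tend to zero in $L^1(K)$. A diagonal argument gives a subsequence of $n$ along which, for almost every $m$ and all rational $h,u$,

$$\mathbb E\,\psi_{\tau_n}(m+h/\sqrt{\tau_n},u)\to\psi(m,u). \tag{A.3}$$

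At a point of regularity, (A.3) holds directly. Fix an $m$ satisfying (A.3), and write $Q=Q_m$, $\kappa=\kappa(m)$ and $\tau=\tau_n$. All limits below are taken along this subsequence.

**Independence of the residual.** Let $\dot\ell_m$ be the score, and define

$$\varepsilon_t=Q^{1/2}\dot\ell_m(X_t),\qquad \Delta_t=t^{-1/2}\sum_{s\le t}\varepsilon_s,\qquad R_t=Q^{-1/2}B_t-\Delta_t.$$

Let $\Lambda_t$ be the density of the absolutely continuous part of $P_{m+h/\sqrt t}^{\otimes t}$ with respect to $P_m^{\otimes t}$, and put $k=Q^{-1/2}h$. Differentiability in quadratic mean implies [14, Theorem 7.2] that the $\varepsilon_t$ are centered with covariance $I_p$, and that

$$\log\Lambda_t=k\cdot\Delta_t-\|k\|^2/2+o_p(1).$$

Pass to a further subsequence with $(R_\tau,\Delta_\tau)\Rightarrow(R,\Delta)$, where $\Delta\sim\gamma$. The nonnegative variables $\Lambda_\tau$ have mean at most one and converge in law to a variable of mean one. They are therefore uniformly integrable, and the mean mass of the singular parts tends to zero. With $z=Q^{1/2}u$, (A.3) becomes

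$$\mathbb E\exp\big\{iz\cdot(R+\Delta-k)+k\cdot\Delta-k\cdot k/2\big\}=\psi(m,u).$$

The left side is entire in $k\in\mathbb C^p$ and constant on a dense subset of $\mathbb R^p$. Hence it is constant. Taking $k=i(y-z)$ gives

$$\mathbb E\,e^{iz\cdot R+iy\cdot\Delta}=\psi(m,u)\,e^{\|z\|^2/2}\,e^{-\|y\|^2/2}.$$

By continuity this holds for all real $z,y$. Thus $R$ and $\Delta$ are independent, and $\nu_m$ is the law of $Q^{1/2}(R+\Delta)$. This proves the convolution form in (3.4). Let $\pi$ be the law of $R$; it has finite second moment.

**The excess risk.** Put $c_t=\sqrt t\,Q^{-1/2}b_t$. Then

$$\sqrt t\,R_t=\sqrt{t-1}\,R_{t-1}-\varepsilon_t+c_t/\sqrt t. \tag{A.4}$$

The numbers $x_t=\mathbb E[R_t\cdot\Delta_t]$, with $x_0=0$, are bounded. Multiply (A.4) by $\sqrt t\,\Delta_t$ and take expectations. This gives $tx_t=(t-1)x_{t-1}-p+\mathbb E[c_t\cdot\Delta_t]$, that is,

$$\mathbb E[c_t\cdot\Delta_t]=p+x_t+(t-1)(x_t-x_{t-1}).$$

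The sums $\sum_{t\le n}(1-1/t)(x_t-x_{t-1})$ are bounded, by summation by parts. So the last term has logarithmic average tending to zero.

The family $(\|\Delta_t\|^2)$ is uniformly integrable and $(R_t)$ is bounded in $L^2$. Hence $(R_\tau\cdot\Delta_\tau)$ is uniformly integrable, and independence gives $\mathbb E[R_\tau\cdot\Delta_\tau]\to0$. It follows that $\mathbb E[c_\tau\cdot\Delta_\tau]\to p$, and

$$\limsup\mathbb E\|c_\tau-\Delta_\tau\|^2\le(p+\kappa)-2p+p=\kappa. \tag{A.5}$$

In particular, $\kappa\ge0$.

**Conclusion.** By (A.4), Lemma A.3 applies to $R_t$ with $\zeta_t=-\varepsilon_t$. Independence and uniform integrability give $\mathbb E[\Delta_\tau\cdot\nabla\varphi(R_\tau)]\to0$. Therefore

$$\int\mathcal L\varphi\,d\pi=-\lim\mathbb E\big[(c_\tau-\Delta_\tau)\cdot\nabla\varphi(R_\tau)\big].$$

Cauchy–Schwarz and (A.5) give (A.1). Lemma A.2 then gives $J(\pi)\le\kappa$. $\square$

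### A.4 Proof of Theorems 1(ii) and 2(ii)

**Reduction.** We treat two cases together.

- *Case I (Theorem 1).* Put $\zeta_t=\varepsilon_t=S^{-1/2}\xi_{t+1}$ and $b_t=S^{1/2}a_t/\sqrt t$.
- *Case II (Theorem 2).* Put $\zeta_t=\bar\varepsilon_t-\varepsilon_t=Q^{-1/2}(\bar X_t-X_t)$ and $\hat m_t=\bar X_t+Q^{1/2}a_t/\sqrt t$.

The correction $a_t$ will be a function of $\zeta_1,\dots,\zeta_{t-1}$ and the seed. This ensures adaptedness, and equivariance in Case II. Define

$$Y_t=t^{-1/2}\sum_{s\le t}\big(\zeta_s+a_s/\sqrt s\big),\qquad \Delta_t=t^{-1/2}\sum_{s\le t}\varepsilon_s.$$

By Lemma A.1, in Case I it suffices to achieve

$$Y_t\Rightarrow\pi,\qquad \mathbb E\|a_t\|^2\to J(\pi). \tag{A.6}$$

In Case II we have $Q^{-1/2}B_t=Y_t+\Delta_t$ and $\sqrt t\,Q^{-1/2}b_t=\Delta_t+a_t$. There it suffices to achieve (A.6) together with

$$(Y_t,\Delta_t)\Rightarrow\pi\otimes\gamma,\qquad \mathbb E[a_t\cdot\Delta_t]\to0. \tag{A.7}$$

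**Smooth approximations.** Write $\pi=g^2\gamma$. Cut off $g$, mollify it, add a small constant, and normalize. This gives smooth positive functions $g_j$, each constant outside a compact set, with $g_j\to g$ in $W^{1,2}(\gamma)$. Put $\pi_j=g_j^2\gamma$ and $v_j=\nabla\log g_j\in C_c^\infty$. Then

$$\pi_j\Rightarrow\pi,\qquad \int\|v_j\|^2d\pi_j=J(\pi_j)\to J(\pi).$$

Gaussian integration by parts gives $\int(\|x\|^2-p)\,d\pi_j=2\int x\cdot v_j\,d\pi_j$. Hence

$$\int\|x\|^2d\pi_j\le2p+4J(\pi_j). \tag{A.8}$$

**One window.** A *run of index $j$ started at $n$* draws $V_n\sim\pi_j$ independently of the data. For $t>n$, it sets

$$a_t=v_j(V_{t-1}),\qquad \sqrt t\,V_t=\sqrt{t-1}\,V_{t-1}+\zeta_t+a_t/\sqrt t. \tag{A.9}$$

Fix $j$ and $K>1$. We claim that, as $n\to\infty$, uniformly over $n\le t\le Kn$, the law of $V_t$ tends to $\pi_j$. In Case II, we claim that the law of $(V_t,\Delta_t)$ tends to $\pi_j\otimes\gamma$.

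By Donsker's theorem, $n^{-1/2}\sum_{s\le nr}\varepsilon_s$ converges on $[0,K]$ to a Brownian motion $W$. Jointly, $\widetilde W_n(r)=n^{-1/2}\sum_{s\le nr}\zeta_s$ converges to a process $\widetilde W$. In Case I, $\widetilde W=W$. In Case II,

$$\widetilde W(r)=\int_0^r\frac{W(s)}s\,ds-W(r).$$

Away from $s=0$ this is a Riemann-sum approximation. The terms $n^{-1/2}\bar\varepsilon_s$ with $s\le\epsilon n$ have total $L^2$ norm at most $2\sqrt{p\epsilon}$. The same bound holds for the integral over $[0,\epsilon]$, so the singularity is harmless.

In Case II, direct integration gives $\operatorname{Cov}(\widetilde W(s),W(r))=0$ for $s\le r$, and $\operatorname{Cov}(\widetilde W(s))=sI_p$. For $s\le r$, the increment $\widetilde W(r)-\widetilde W(s)$ is a linear functional of $W$ on $[s,r]$, so it is uncorrelated with $\widetilde W(s)$. Thus $\widetilde W$ is a Brownian motion, and its path on $[0,r]$ is independent of $W(r)$.

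Put $U_n(r)=\sqrt{t/n}\,V_t$ with $t=\lfloor nr\rfloor$. Since $v_j\in C_c^\infty$, (A.9) gives, uniformly on $[1,K]$,

$$U_n(r)=V_n+\widetilde W_n(r)-\widetilde W_n(1)+\int_1^rs^{-1/2}\,v_j\big(U_n(s)/\sqrt s\big)\,ds+O(1/n).$$

By Gronwall's inequality, the solution depends continuously on its input in the uniform norm. So $U_n$ converges, jointly with the partial sums, to the solution $U$ driven by $\widetilde W$. Its initial value $U(1)\sim\pi_j$ is independent of $W$.

The process $V(u)=e^{-u/2}U(e^u)$ solves

$$dV=\big(v_j(V)-V/2\big)\,du+dW'$$

for a Brownian motion $W'$. The drift is Lipschitz and equals half the gradient of the log Lebesgue density of $\pi_j$. This Langevin diffusion starts in its invariant law, so $U(r)/\sqrt r\sim\pi_j$ for every $r$.

In Case II, $U(r)$ is a function of $U(1)$ and of $\widetilde W$ on $[0,r]$. It is therefore independent of $W(r)$. Taking subsequences with $t/n\to r$ proves the claim, including uniformity.

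The function $v_j$ is bounded and continuous, and $(\Delta_t)$ is bounded in $L^2$. Also $\mathbb E[a_t\cdot\Delta_t]=\sqrt{1-1/t}\;\mathbb E[v_j(V_{t-1})\cdot\Delta_{t-1}]$. We can therefore choose $N_j$ so that, for $n\ge N_j$ and $n<t\le4^jn$,

$$d(\operatorname{Law}V_t,\pi_j)\le1/j,\qquad \big|\mathbb E\|a_t\|^2-J(\pi_j)\big|\le1/j. \tag{A.10}$$

Here $d$ is the bounded-Lipschitz metric. In Case II we also require

$$d(\operatorname{Law}(V_t,\Delta_t),\pi_j\otimes\gamma)\le1/j,\qquad |\mathbb E[a_t\cdot\Delta_t]|\le1/j. \tag{A.11}$$

**Joining the windows.** We restart at random times, so that no fixed time is likely to fall just after a restart.

Partition the positive integers into consecutive blocks $A_i$ of lengths $\ell_i$. Choose $\ell_1=1$, $\ell_{i+1}-\ell_i\in\{0,1\}$ and $\ell_i\to\infty$. Let the lengths increase slowly enough that $2^{\min A_i}\ge N_{\ell_i}$ whenever $\ell_i\ge2$.

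From the seed, draw $k_i$ uniformly from $A_i$, independently, and put $n_i=2^{k_i}$. Set $a_t=0$ for $t\le n_1$. For $n_i<t\le n_{i+1}$, take $a_t$ and $V_t$ from a fresh run of index $\ell_i$ started at $n_i$.

Since $k_{i+1}-k_i\le2\ell_i$, we have $n_{i+1}\le4^{\ell_i}n_i$. Conditionally on the restart times, (A.10) and (A.11) therefore apply to every run of index at least two. The index active at time $t$ tends to infinity, uniformly over the restart times. This proves (A.6) and (A.7) with $V_t$ in place of $Y_t$.

It remains to compare $V_t$ with $Y_t$. Let $n(t)$ be the last restart strictly before $t$, and let $V^{\rm new}$ be the draw made there. The sequences $\sqrt t\,Y_t$ and $\sqrt t\,V_t$ have equal increments during a run, so

$$Y_t-V_t=\sqrt{n(t)/t}\;\big(Y_{n(t)}-V^{\rm new}\big).$$

Given the restart times, the second moments of $a_s$ are uniformly bounded, by (A.10) and boundedness of $v_1$. Minkowski's inequality gives the same for $Y_s$, and (A.8) gives it for $V^{\rm new}$. Let $\ell(k)$ be the length of the block containing $k$. A restart occurs at $2^k$ with probability $1/\ell(k)$, so

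$$\mathbb E\|Y_t-V_t\|^2\le C\,\mathbb E\frac{n(t)}t\le C\sum_{k:\,2^k<t}\frac{2^k}{t\,\ell(k)}\to0.$$

This proves (A.6) and (A.7). $\square$

### A.5 Proof of Proposition 3

**Linear weights.** A normalized deterministic linear estimator is equivariant, and its $B_T$ is centered Gaussian. Its residual is therefore $N(0,s^2)$ for some $s$. Theorem 2(i) and (3.5) give $|s^{-1}-s|\le2\sqrt\kappa$, so $s\ge s_\kappa$. Example 1 with $2c-1=s_\kappa^{-2}$ attains equality. This proves the formula for $w^{\rm lin}_\delta(\kappa)$.

**Strict improvement.** Write $s=s_\kappa<1$, $\pi_0=N(0,s^2)$ and $w=w_\delta(\pi_0)$. The function $\ell(x)=\mathbb P(|G+\sqrt Qx|>w)$ is continuous, bounded and nonconstant. Hence $1$, $x^2$ and $\ell$ are linearly independent, and there is $\phi\in C_c^\infty$ with

$$\int\phi\,d\pi_0=0,\qquad\int x^2\phi\,d\pi_0=1,\qquad\int\ell\phi\,d\pi_0=-1.$$

For small $\epsilon>0$, $\pi_\epsilon=(1+\epsilon\phi)\pi_0$ is a probability measure. With $a=s^{-2}-1$,

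$$J(\pi_\epsilon)=\frac14\int\Big(-ax+\frac{\epsilon\phi'}{1+\epsilon\phi}\Big)^2(1+\epsilon\phi)\,d\pi_0.$$

Integration by parts gives $\int x\phi'\,d\pi_0=s^{-2}$. Therefore

$$\frac{d}{d\epsilon}J(\pi_\epsilon)\Big|_{\epsilon=0}=\frac{a^2-2as^{-2}}4=\frac{1-s^{-4}}4<0.$$

So $J(\pi_\epsilon)<\kappa$ for small $\epsilon$, while the noncoverage at half-width $w$ is $\delta-\epsilon$. The limit law is continuous, so $w_\delta(\pi_\epsilon)<w$. This proves (4.1).

**High confidence.** The residual of Example 2 satisfies $|R|\le r_\kappa$. The triangle inequality gives $w_\delta\le\sigma z_\delta+\sqrt Q\,r_\kappa$ for all $\delta$.

Suppose the lower bound in (4.2) fails. Then there are $0\le r<r_\kappa$, a sequence $\delta\downarrow0$, and laws $\pi_\delta$ with $J(\pi_\delta)\le\kappa$ and $w_\delta(\pi_\delta)\le\sigma z_\delta+\sqrt Q\,r$. Fix $r'\in(r,r_\kappa)$ and write $\bar\Phi=1-\Phi$. Conditioning on $R$ gives

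$$2\bar\Phi(z_\delta)=\delta\ge\pi_\delta(|x|>r')\;\bar\Phi\Big(z_\delta-\frac{\sqrt Q\,(r'-r)}\sigma\Big).$$

For each $c>0$, $\bar\Phi(z)/\bar\Phi(z-c)\to0$ as $z\to\infty$. Thus $\pi_\delta(|x|>r')\to0$. By Lemma A.2, some law with $J\le\kappa$ is supported on $[-r',r']$. This contradicts $\lambda(r')>\kappa$. $\square$

### A.6 Proof of Proposition 4

**Part (i).** Put $M_t=\sum_{s\le t}(\hat m_s-X_s)$ and $u_t=\log t\,\log\log t$. For $t\ge3$ we have $0\le u_t\le t$ and

$$M_t=(1-I_tu_t/t)M_{t-1}+(\bar X_t-X_t).$$

The Gaussian vectors $\bar X_t-X_t$ are centered and uncorrelated, hence independent, with covariance $(1-1/t)Q$. It follows that

$$\mathbb E\|M_t\|^2\le\Big(1-\frac{\log\log t}t\Big)\mathbb E\|M_{t-1}\|^2+\operatorname{tr}Q.$$

For each $c>0$, the factor is eventually at most $1-c/t$. Comparison with this recursion gives $\limsup_t\mathbb E\|M_t\|^2/t\le\operatorname{tr}Q/(1+c)$. Hence $\mathbb E\|M_t\|^2=o(t)$, and $B_T=\sqrt T(\bar X_T-m)+o_p(1)$.

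For $0<q\le2$, independence of $I_t$ and $M_{t-1}$ gives

$$\mathbb E\|\sqrt t(\hat m_t-\bar X_t)\|^q\le C\,u_t^q/\log t.$$

This tends to zero for $q<1$. For $q=2$, it shows that $\mathbb E\|b_t\|^2=O(t^{-\beta})$ for every $\beta<1$. Lemma A.1 therefore gives $Z_T\Rightarrow N(0,S+Q)$. Finally, $\mathbb P(\hat m_t\ne\bar X_t)\le1/\log t$.

**Part (ii).** Define $\varepsilon_t$, $\Delta_t$, $R_t$ and $c_t$ as in Appendix A.3, so that $\varepsilon_t=Q^{-1/2}(X_t-m)$. By equivariance, $R_t$ is a function of the seed and of $(X_s-\bar X_t)_{s\le t}$. It is therefore independent of $\Delta_t\sim\gamma$. By Lemma A.1 and characteristic functions, the assumed limit forces $R_t\to0$ in probability.

Suppose that $\sup_t\mathbb E\|c_t\|=C_1<\infty$. Fix $\varphi\in C_c^\infty$ and put $s_t=-\log(1-1/t)$ for $t\ge2$. Dividing (A.4) by $\sqrt t$ gives

$$\big|\mathbb E\varphi(R_t)-\mathbb E\,\mathcal P_{s_t}\varphi(R_{t-1})\big|\le C_1\|\nabla\varphi\|_\infty/t.$$

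Since $\mathcal L^2\varphi$ is bounded, $\mathcal P_{s_t}\varphi=\varphi+t^{-1}\mathcal L\varphi+O(t^{-2})$ uniformly. Sum over $t\le n$, divide by $\log n$, and use $R_t\to0$. We obtain

$$|\mathcal L\varphi(0)|\le C_1\|\nabla\varphi\|_\infty.$$

Choose $\varphi$ with $\mathcal L\varphi(0)\ne0$ and replace it by $x\mapsto\varphi(kx)/k$. The left side is multiplied by $k$ and the right side is unchanged. Letting $k\to\infty$ gives a contradiction. $\square$
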